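**MATHEMATICS**

Claude

*Autonomous unpublished manuscript*

# A TOPOLOGICAL CONVERSE OF THE MAXIMUM PRINCIPLE

V. G. Boltyanskii ⁽¹⁾ proved that every time-optimal trajectory satisfies the maximum principle. As a rule the equations of the principle have many other solutions. We ask what these solutions signify and when they are absent. The dynamics are assumed only continuously differentiable in the state, the control domain is an arbitrary compact metric space, and relaxed controls are admitted.

We prove that every nonzero initial covector generates at least one extremal along which the cohomology of the set of trajectories leading to a given point changes. Such changes occur only along extremals (Theorem 1). This yields a criterion of global sufficiency (Theorem 3). Suppose that the system is small-time locally controllable at the initial point and that its extremals are determined by their initial values. Then the maximum principle is **sufficient** for time-optimality if and only if the optimal trajectories to each attainable target form an acyclic set. For such systems, therefore, *uniqueness of optimal trajectories implies sufficiency of the maximum principle*. If extremals branch, the same condition gives at least one optimal extremal for each initial covector, and an example shows that the others need not be optimal. No second variations and no hypotheses on switchings are used.

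Consider in $X=\mathbb R^n$ the system

$$\dot x=f(x,u),\qquad u\in U. \tag{1}$$

Here $U$ is a compact metric space, $f$ and $f_x$ are continuous on $X\times U$, and $|f|\le \mathrm{const}\,(1+|x|)$. A **control** is a measurable family $\mu(t)$ of probability measures on $U$, and $f(x,\mu)$ denotes the mean of $f(x,\cdot)$. The controls on $[s,t]$ form a convex set $\mathcal U[s,t]$, compact and metrizable in the weak topology. A trajectory depends continuously on its control and initial point ⁽²⁾. Each argument below concerns a bounded time interval, so we may cut $f$ off for large $|x|$ and assume that $|f|\le C$ and $|f_x|\le L$.

An **extremal** is a curve $(x(t),\psi(t))$, with $\psi(t)\neq0$ a row vector, which for some control satisfies almost everywhere

$$\dot x=f(x,\mu),\qquad \dot\psi=-\psi f_x(x,\mu),\qquad \psi f(x,\mu)=\max_{u\in U}\psi f(x,u). \tag{2}$$

If $f$ is affine in $u$ and $U$ is convex, ordinary measurable controls give the same trajectories and extremals. Extremals can be joined end to end. Those whose values at a given instant lie in a compact subset of $X\times(X^*\setminus0)$ form a compact set, as one sees by passing to the limit in the integrated relations (2).

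An extremal on $[0,t]$ is **determinate** if no other extremal on $[0,t]$ has the same initial value $(x(0),\psi(0))$. This holds, for example, if $\max_u\psi f(x,u)$ is of class $C^2$ near the extremal. It also holds for a bang-bang extremal of a smooth single-input affine system whose switching function has only simple zeros.

Let $M\subset X$ be a nonempty compact initial set. Unless otherwise stated, $M=\{x_0\}$. Denote by $\Omega_t$ the compact space of trajectories on $[0,t]$ starting in $M$, with the uniform topology, and put

$$e_t(\gamma)=\gamma(t),\qquad A_t=e_t(\Omega_t),\qquad \Omega_t(y)=e_t^{-1}(y),\qquad T(y)=\min\{t:\ y\in A_t\}.$$

A trajectory from $\Omega_t(y)$ is **optimal** if $t=T(y)$.

We write $\check H$ for Čech cohomology with compact supports and coefficients in a fixed field. All spaces to which it is applied are locally compact and metrizable. A space is **null** if $\check H=0$ in all degrees. A compact space is **acyclic** if it has the cohomology of a point. We need the following standard facts ⁽³⁾.

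(I) For closed $Z\subset Y$ one has $\check H(Y,Z)=\check H(Y\setminus Z)$, and the exact sequence of the pair is natural under proper maps. In particular, $\check H(Y)\to\check H(Z)$ is an isomorphism exactly when $Y\setminus Z$ is null.

(II) If all fibres of a continuous map are null, so is its domain (Leray). A proper surjection with acyclic fibres induces an isomorphism (Vietoris–Begle).

(III) The cohomology of the intersection of a decreasing sequence of compact pairs is the direct limit of their cohomologies.

(IV) On compact spaces $\check H$ is homotopy invariant. A half-open interval is null. Multiplication by an open $d$-cell shifts degrees by $d$, naturally with respect to proper maps of pairs.

To these we add an elementary remark.

(V) *Let $p\ge q$ be $C^1$ functions on $[\alpha,\beta]$, with $p',q'>0$ wherever $p>q$. If $p(\beta)=q(\beta)$, the set $\{p\ge0>q\}$ is null. If $p(\alpha)=q(\alpha)$, its part in $(\alpha,\beta)$ is null.*

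Indeed, in either case the set meets each component of $\{p>q\}$ in an interval closed on the left and open on the right, or not at all.

Now let $Q$ be compact and let $e:Q\to X$ be continuous. An **$\varepsilon$-lens** at a pair $(y,\psi)$, where $0<\varepsilon<|\psi|$, consists of two $C^1$ functions $g_0\ge g_1$ on $X$ such that

$$|x-y|<\varepsilon,\quad |dg_0(x)-\psi|<\varepsilon,\quad |dg_1(x)-\psi|<\varepsilon\qquad\text{for } x\in\operatorname{supp}(g_0-g_1). \tag{3}$$

Its **body** is $\Lambda=\{g_0\ge0>g_1\}$. The body is null, by (II) and (V) applied to the lines of direction $\psi$. The pair $(y,\psi)$ is **regular** if, for some $\varepsilon$, the set $e^{-1}(\Lambda)$ is null for every $\varepsilon$-lens at $(y,\psi)$. Otherwise it is **critical**. The critical pairs lie over $e(Q)$. They form a closed subset of $X\times(X^*\setminus0)$, invariant under multiplication of $\psi$ by positive numbers. This is the microsupport of Kashiwara and Schapira ⁽⁴⁾, up to sign, described by lenses as in ⁽⁵⁾.

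Let $\Sigma_t$ be the set of critical pairs of $e_t$. The space $Q_t=M\times\mathcal U[0,t]$ maps onto $\Omega_t$ with compact convex fibres. By (II), none of our cohomology groups changes if $e_t$ is regarded as a map on $Q_t$, and we shall do so when convenient.

**Lemma 1.** *Let $P\subset\mathbb R^D$, $D\ge0$, be a compact convex body, and put $P^+=P$, $P^-=\operatorname{int}P$. Let $\varphi_0\ge\varphi_1$ be $C^1$ functions on $X\times\mathbb R^D$, and $\varphi_\lambda=(1-\lambda)\varphi_0+\lambda\varphi_1$. Fix a sign and suppose that*

$$\{(q,p)\in Q\times P^\pm:\ \varphi_0(e(q),p)\ge0>\varphi_1(e(q),p)\}$$

*is not null. Then there are $\lambda\in[0,1]$ and a point $(y,p)$ of $K=(e(Q)\times P)\cap\operatorname{supp}(\varphi_0-\varphi_1)$ at which:*

*1) $\varphi_\lambda=0$;*

*2) either $\partial_y\varphi_\lambda=0$ or the pair $(y,\partial_y\varphi_\lambda)$ is critical;*

*3) $\pm\,\partial_p\varphi_\lambda\cdot(p'-p)\le0$ for all $p'\in P$.*

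Suppose there is no such point, and fix $\lambda$. We show that the subset $\{\varphi_{\lambda'}\ge0>\varphi_{\lambda''}\}$ of $Q\times P^\pm$ is null whenever $\lambda'<\lambda''$ are close to $\lambda$. By (I) and the compactness of $[0,1]$, this contradicts the hypothesis.

According to which condition fails, each point of $K$ has a bounded open neighbourhood $W$ of one of three kinds.

1. On $W$, $|\varphi_\lambda|$ is bounded away from zero.
2. On $W$, the pair $(y,\partial_y\varphi_\lambda)$ stays within $\varepsilon/2$ of a fixed pair which is regular with constant $\varepsilon$.
3. There is a vector $w$ such that $\pm\partial_p\varphi_\lambda\cdot w\ge\mathrm{const}>0$ and $p+w\in\operatorname{int}P$ throughout $W$. To obtain it, move $p'$ slightly into $\operatorname{int}P$ and take $w=p'-p$.

Cover $K$ by such sets $W_1,\dots,W_m$. Choose smooth functions $\chi_j\ge0$ with compact supports in $W_j$ and with sum $1$ on $K$, and put

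$$\theta_j=\varphi_{\lambda'}-(\lambda''-\lambda')(\chi_1+\dots+\chi_j)(\varphi_0-\varphi_1),\qquad j=0,\dots,m.$$

On $e(Q)\times P$ these functions decrease from $\varphi_{\lambda'}$ to $\varphi_{\lambda''}$. On bounded sets they tend to $\varphi_\lambda$ in $C^1$ as $\lambda',\lambda''\to\lambda$. By (I) it suffices to show that each layer $\{\theta_{j-1}\ge0>\theta_j\}$ is null.

If $W_j$ is of the first kind, the layer is empty. If it is of the second kind, the fibre of the layer over each $p$ is the preimage of the body of an $\varepsilon$-lens at the regular pair, and (II) applies.

If $W_j$ is of the third kind, fix $q$ and a chord of $P$ parallel to $w$. At the end $p$ of the chord towards which $w$ points, $p+w\notin P$, and so $\theta_{j-1}=\theta_j$ there. Where the two functions differ, they increase towards this end for the sign $+$, and away from it for the sign $-$. These are the two cases of (V). Thus the layer has null fibres over $Q\times(\mathbb R^D/\mathbb Rw)$, and (II) completes the proof.

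Call $y$ a **stable value** of $e$ if some closed ball $B$ centred at $y$ has the property

$$\check H(e^{-1}B)\to\check H(e^{-1}z)\ \text{ is an isomorphism for every } z\in B. \tag{4}$$

The unstable values of $e_t$ are thus the targets near which the cohomology of $\Omega_t(y)$ changes.

**Lemma 2.** *Every closed ball over which there are no critical pairs has property (4). A point $y$ is a stable value if and only if no pair $(y,\psi)$ is critical.*

Let $B=\{\varphi_0\ge0\}$, where $\varphi_0=R^2-|x-y|^2$, be such a ball. For $z\in B$ put $\varphi_1=\varphi_0-k|x-z|^2$. Each $\varphi_\lambda$ is a concave quadratic function with a positive maximum, and its zeros lie in $B$. Lemma 1 with $D=0$ shows that $e^{-1}\{\varphi_0\ge0>\varphi_1\}$ is null. Letting $k\to\infty$ and using (I) and (III), we obtain (4). If there are no critical pairs over $y$, there are none over a small ball about $y$, so $y$ is stable.

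Conversely, assume (4), and let $\Lambda\subset B$ be the body of a lens. The map $q\mapsto(q,e(q))$ embeds $e^{-1}(\Lambda)$ as a closed subset of the null space $e^{-1}(B)\times\Lambda$. The complement has the null fibres $e^{-1}(B)\setminus e^{-1}(z)$ over the points $z\in\Lambda$. By (I) and (II), $e^{-1}(\Lambda)$ is null. This proves the lemma.

We need a form of criticality that tolerates small errors. Fix a lens $(g_0,g_1)$. For a continuous map $\xi:Y\to X$ put

$$\mathcal H(\xi;c)=\check H\big(\{g_0\circ\xi\ge-c\},\{g_1\circ\xi\ge-c\}\big)=\check H\big(\{g_0\circ\xi+c\ge0>g_1\circ\xi+c\}\big).$$

Say that $\xi$ **carries** the lens on $[\alpha,\beta]$ if the restriction $\mathcal H(\xi;\beta)\to\mathcal H(\xi;\alpha)$ is nonzero. In that case $\mathcal H(\xi;c)\ne0$ for all $c\in[\alpha,\beta]$.

**Lemma 3.** *a) If $Y$ is compact and $\xi^{-1}(\Lambda)$ is not null, then $\xi$ carries the lens on some $[0,\delta]$ with $\delta>0$.*

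*b) If $\xi$ carries it on $[\alpha,\beta]$ and $|g_i\circ\xi-g_i\circ\xi'|\le\eta\le(\beta-\alpha)/2$ for $i=0,1$, then $\xi'$ carries it on $[\alpha+\eta,\beta-\eta]$.*

*c) The carrying intervals do not change when $\xi$ is composed with a proper surjection $Y'\to Y$ having acyclic fibres.*

*d) Let $\Delta\subset\mathbb R^d$ be a compact convex body and let $\xi:Y\times\mathbb R^d\to X$ be continuous. The map $(y,a,b)\mapsto\xi(y,a-b)$ on $Y\times\Delta\times\operatorname{int}\Delta$ has the same carrying intervals as $\xi(\cdot,0)$.*

Assertion a) follows from (III), and c) from (II). Assertion b) follows from the inclusions

$$\{g_i\circ\xi\ge-\alpha\}\subset\{g_i\circ\xi'\ge-\alpha-\eta\}\subset\{g_i\circ\xi'\ge-\beta+\eta\}\subset\{g_i\circ\xi\ge-\beta\}.$$

To prove d), take the set whose cohomology is $\mathcal H(\,\cdot\,;c)$, and project its part $a\ne b$ by $(y,a,b)\mapsto(y,w)$, where $w=a-b$. A nonempty fibre is homeomorphic to $\Delta\cap(w+\operatorname{int}\Delta)$. A line parallel to $w$ meets this set in a half-open interval or not at all. By (II), applied twice, the part $a\neq b$ is null.

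Hence restriction to the closed subspace $\{a=b\}=Y\times\operatorname{int}\Delta$ is an isomorphism for every $c$. These isomorphisms commute with the restrictions in $c$, since all the maps are induced by inclusions of closed pairs. Now (IV) gives d).

Assertion d) says that a step forward, with the control ranging over a closed convex set, is cancelled by a step backward with the control ranging over its interior. This is what allows us to follow the maximum principle forward in time.

**Theorem 1 (converse of the maximum principle).** *Let $M$ be any nonempty compact set and $s\ge0$. Every pair of $\Sigma_s$ is the value at time $s$ of an extremal such that*

$$(x(t),\psi(t))\in\Sigma_t\qquad\text{for all } t\ge0. \tag{5}$$

*We call such extremals **critical**. The unstable values of $e_t$ are exactly the points $x(t)$ of critical extremals. If $M=\{x_0\}$, every $\psi_0\ne0$ is the initial covector of a critical extremal. In particular, every determinate extremal issuing from $x_0$ is an arc of a critical one.*

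The main step is to show, for $s<t$, that *every pair of $\Sigma_s$ is joined by an extremal on $[s,t]$ to a pair of $\Sigma_t$, and every pair of $\Sigma_t$ is so joined to a pair of $\Sigma_s$.*

Take a large $N$ and put $h=(t-s)/N$. Choose a $1/N$-net of distinct points $u_0,\dots,u_d$ in $U$. Choose a continuous partition of unity $\rho_0,\dots,\rho_d$ on $U$, with $\rho_j(u_j)=1$ and $\rho_j$ supported within $2/N$ of $u_j$. Let $\Delta\subset\mathbb R^d$ be the simplex of probability measures on the net.

To $\mu\in\mathcal U[s,t]$ assign $a(\mu)=(a_1,\dots,a_N)\in\Delta^N$, where the weight of $u_j$ in $a_k$ is the average of $\int\rho_j\,d\mu$ over the $k$-th subinterval of length $h$. This map is continuous, affine and onto, so its fibres are acyclic. Define

$$F_{a_k}(x)=x+hf(x,a_k),\qquad G_{b_k}(x)=x-hf(x,b_k),$$

$$F(x,a)=F_{a_N}\circ\dots\circ F_{a_1}(x),\qquad G(y,b)=G_{b_1}\circ\dots\circ G_{b_N}(y).$$

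Since $f(x,a_k)$ is affine in $a_k$, the maps $F$ and $G$ extend as $C^1$ maps to $X\times\mathbb R^{dN}$. For parameters in $\Delta$, any composition of at most $N$ steps has Lipschitz constant at most $e^{L(t-s)}$. The error of one Euler step is at most $LCh^2+h\,\omega(2/N)$, where $\omega$ is a modulus of continuity of $f$ in $u$. Therefore, on $Q_t=Q_s\times\mathcal U[s,t]$,

$$\sup\big|e_t(q,\mu)-F(e_s(q),a(\mu))\big|\to0\qquad(N\to\infty). \tag{6}$$

Moreover,

$$\big|G_{b_k}(F_{a_k}(z))-z-h[f(z,a_k)-f(z,b_k)]\big|\le LCh^2, \tag{7}$$

and the expression in square brackets depends on $a_k,b_k$ only through $a_k-b_k$.

Let $(\bar x,\bar\psi)\in\Sigma_s$ and $\varepsilon<|\bar\psi|/2$. By Lemma 3a), $e_s$ carries some $\varepsilon$-lens at this pair on an interval $[0,\delta]$. The lens and $\delta$ remain fixed as $N\to\infty$. On $Q_s\times\Delta^k\times(\operatorname{int}\Delta)^k$ consider the maps

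$$\xi_k=G_{b_1}\circ\dots\circ G_{b_k}\circ F_{a_k}\circ\dots\circ F_{a_1}\circ e_s,\qquad \xi_0=e_s .$$

Their values lie in a fixed ball, on which $g_0$ and $g_1$ are Lipschitz. By (7), $\xi_k$ differs by at most $e^{L(t-s)}LCh^2$ from a map which depends on $a_k,b_k$ only through their difference, and which equals $\xi_{k-1}$ when the difference vanishes.

By Lemma 3b) and 3d), the passage from $\xi_{k-1}$ to $\xi_k$ shortens a carrying interval by $O(h^2)$ at each end, with a constant independent of $k$, $d$ and $N$. The total loss in $N$ steps is $O(h)$. Now use (6) and Lemma 3b), 3c). For large $N$, the map

$$(q,\mu,b)\mapsto G(e_t(q,\mu),b)\qquad\text{on } Q_t\times\operatorname{int}\Delta^N$$

carries the lens on an interval containing $\delta/2$.

Apply Lemma 1 with the sign $-$ to $e_t$, $P=\Delta^N$ and $\varphi_i=g_i\circ G+\delta/2$. We obtain $\lambda$ and a point $(y,b)$. Put $z_N=y$, $g_\lambda=(1-\lambda)g_0+\lambda g_1$, and

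$$z_{k-1}=z_k-hf(z_k,b_k),\qquad p_0=dg_\lambda(z_0),\qquad p_k=p_{k-1}-h\,p_{k-1}f_x(z_k,b_k). \tag{8}$$

The point $z_0$ lies in $\operatorname{supp}(g_0-g_1)$, so (3) gives $|z_0-\bar x|<\varepsilon$ and $|p_0-\bar\psi|<\varepsilon$. By the chain rule $p_N=\partial_y\varphi_\lambda$. Since $|p_N|\ge(1-hL)^N|p_0|$ is bounded away from zero, condition 2) gives $(z_N,p_N)\in\Sigma_t$.

The derivative of $\varphi_\lambda$ with respect to $b_k$ in the direction $b'-b_k$ is $-h\,p_{k-1}[f(z_k,b')-f(z_k,b_k)]$. Thus condition 3) reads

$$p_{k-1}f(z_k,b_k)=\max_j\,p_{k-1}f(z_k,u_j). \tag{9}$$

Let $N\to\infty$. Along a subsequence, the polygons with vertices $(z_k,p_k)$ converge uniformly and the piecewise constant controls $b$ converge weakly. Summing (8) and (9) and passing to the limit gives the integrated relations (2). We obtain an extremal which begins within $\varepsilon$ of $(\bar x,\bar\psi)$ in each component and ends in $\Sigma_t$. As $\varepsilon\to0$, compactness gives one which begins at $(\bar x,\bar\psi)$ itself.

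Now let $(\bar x,\bar\psi)\in\Sigma_t$, and let $e_t$ carry an $\varepsilon$-lens at this pair on $[0,\delta]$. By (6) and Lemma 3b), 3c), the map $(q,a)\mapsto F(e_s(q),a)$ on $Q_s\times\Delta^N$ carries it on an interval containing $\delta/2$. Apply Lemma 1 with the sign $+$ to $e_s$ and $\varphi_i=g_i\circ F+\delta/2$. It gives sequences satisfying

$$z_k=z_{k-1}+hf(z_{k-1},a_k),\qquad p_{k-1}=p_k+h\,p_kf_x(z_{k-1},a_k),$$

$$p_kf(z_{k-1},a_k)=\max_jp_kf(z_{k-1},u_j),$$

with $(z_0,p_0)\in\Sigma_s$, $|z_N-\bar x|<\varepsilon$ and $|p_N-\bar\psi|<\varepsilon$. The same two passages to the limit complete the main step.

It follows that the set $\{(t,y,\psi):(y,\psi)\in\Sigma_t\}$ is closed in $\{\psi\neq0\}$. Indeed, suppose that $t_k\to t$ and that pairs of $\Sigma_{t_k}$ converge to $(y,\psi)$. They are joined by extremals to pairs of $\Sigma_t$, which have the same limit.

Take now a partition of the time axis containing $s$. Starting from the given pair, apply the main step successively to the right and to the left. This gives an extremal satisfying (5) at the partition points. As the mesh tends to zero, a subsequence converges on bounded intervals to an extremal satisfying (5) everywhere. The assertion about unstable values now follows from Lemma 2.

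It remains to exhibit critical pairs. Suppose that $y$ is a point of $A_t$ nearest to $y+c\psi$, where $c>0$ and $\psi\ne0$. The function $g_0=\psi(x-y)-|x-y|^2/c$ is negative on $A_t\setminus\{y\}$. Subtracting from it a small bump which is positive at $y$, we obtain for any $\varepsilon$ an $\varepsilon$-lens with $e_t^{-1}(\Lambda)=\Omega_t(y)$. This set is compact and nonempty, hence not null, so $(y,\psi)\in\Sigma_t$. When $A_0=\{x_0\}$, this applies to every pair $(x_0,\psi_0)$. The theorem is proved.

Call $\psi\ne0$ an **outer normal** at $(t,y)$ if $(t,y,\psi)$ is a limit of triples of the kind just considered. By closedness, outer normals give critical pairs. An outer normal exists at every point $(T(y),y)$: when $T(y)>0$, take points of $A_{t_k}$ nearest to $y$, with $t_k\uparrow T(y)$. Thus at least one optimal trajectory to each attainable target belongs to a critical extremal. If all extremals issuing from $x_0$ are determinate, Theorem 1 is an equivalence: *a pair is critical at time $t$ if and only if it is the value at time $t$ of an extremal issuing from $x_0$.*

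That topology can change only at extremals is the familiar half of Morse theory, developed for various classes of control systems in ⁽⁶, ⁷⁾. The opposite half is usually obtained from a nondegenerate second variation, and singular extremals may indeed be topologically invisible ⁽⁸⁾. When $\max_u\psi f(x,u)$ is smooth, Theorem 1 is an instance of the propagation of microsupport along a Hamiltonian flow ⁽⁴, ⁹⁾. Under our hypotheses this function is only locally Lipschitz, and the solutions of (2) need not form a flow.

We turn to sufficiency. In the next lemma $M$ is arbitrary. Trajectories on different intervals $[0,r]$ are compared by extending them as constants.

**Lemma 4.** *Let $s\le t$ and $y\in A_t$, and let $\Omega$ be the set of trajectories on $[s,t]$ leading from $A_s$ to $y$. Suppose that an acyclic set $\mathcal C(r,z)\subset\Omega_r(z)$ is assigned to each point $(r,z)=(r,\gamma(r))$, where $r\in[s,t]$ and $\gamma\in\Omega$, and that this assignment has compact graph. Then $\Omega$ is acyclic.*

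Let $Z$ be the compact space of triples $(r,\gamma,\sigma)$ with $\sigma\in\mathcal C(r,\gamma(r))$, and let $Z_r$ be its slices. By (II), the projections $Z\to[s,t]\times\Omega$ and $Z_r\to\Omega$ induce isomorphisms. Hence so does each inclusion $Z_r\subset Z$.

Define $\kappa:Z\to\Omega$ by following $\sigma$ on $[s,r]$ and $\gamma$ on $[r,t]$. On $Z_s$ this is the projection. Therefore $\kappa$ induces an isomorphism, and so does its restriction to $Z_t$. But that restriction factors through the acyclic set $\mathcal C(t,y)$. This proves the lemma.

Let $\Phi=\{(t,y):t\ge0,\ y\in A_t\}$. This set is closed, and $\partial\Phi$ denotes its boundary in $\mathbb R\times X$.

**Theorem 2.** *Suppose that $\Omega_t(y)$ is acyclic (for example, a single trajectory) for every $(t,y)\in\partial\Phi$ with $t\le\tau$. Then, for $t\le\tau$, all nonempty sets $\Omega_t(y)$ and all attainable sets $A_t$ are acyclic, and every critical extremal satisfies $x(t)\in\partial A_t$. In particular, every $\psi_0\ne0$ generates an extremal from $x_0$ which stays on the boundary of the attainable set up to time $\tau$.*

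Fix $u_*\in U$. For $(r,z)\in\Phi$ with $r\le\tau$, let $\mathcal C(r,z)$ consist of those $\sigma\in\Omega_r(z)$ which, for some $r'\in[0,r]$, satisfy $(r',\sigma(r'))\in\partial\Phi$ and solve $\dot x=f(x,u_*)$ on $[r',r]$. This assignment has compact graph.

Let $\zeta$ be the solution of $\dot x=f(x,u_*)$ with $\zeta(r)=z$. Its graph over $[0,r]$ ends in $\Phi$ and does not begin in $\operatorname{int}\Phi$, so it meets $\partial\Phi$. Let $r_1$ be the last time at which it does. Then $\mathcal C(r,z)$ consists exactly of the trajectories of $\Omega_{r_1}(\zeta(r_1))$ continued by $\zeta$, and is therefore acyclic.

By Lemma 4 with $s=0$, every nonempty $\Omega_t(y)$ is acyclic. By (II), $A_t$ has the cohomology of the convex set $Q_t$, and every closed ball contained in $A_t$ has property (4). So the interior points of $A_t$ are stable values, and Theorem 1 completes the proof.

The system is **small-time locally controllable** at $x_0$ if $x_0\in\operatorname{int}A_t$ for all $t>0$. In this case $f(x_0,\mu_0)=0$ for some measure $\mu_0$, since otherwise a linear function would increase along all short trajectories. So one can rest at $x_0$, and $A_t=\{T\le t\}$.

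Further, $A_r\subset\operatorname{int}A_t$ for $r<t$, because the flow of any control on an interval of length $r$ is a homeomorphism taking $A_{t-r}$ into $A_t$. Consequently $T$ is continuous where it is finite, and the sets $\{T<t\}$ are open and connected. The boundary $\partial\Phi$ is the graph of $T$, and $T=t$ on $\partial A_t$.

**Theorem 3 (criterion of sufficiency).** *Let the system be small-time locally controllable at $x_0$, and let $0<\tau\le\infty$. The following are equivalent:*

*a) every critical extremal is optimal on $[0,t]$ for all $t<\tau$;*

*b) for every $y$ with $T(y)<\tau$, the optimal trajectories to $y$ form an acyclic set;*

*c) every nonempty set $\Omega_t(y)$ with $t<\tau$ is acyclic.*

*If these conditions hold, every $\psi_0\ne0$ generates an extremal which is optimal for all $t<\tau$. If all extremals issuing from $x_0$ are determinate, then b) is necessary and sufficient for every such extremal of duration less than $\tau$ to be optimal.*

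Clearly c) implies b), and b) implies a) by Theorem 2. The last two assertions will then follow from Theorem 1. It remains to derive c) from a). By a) and Theorem 1, no pair of $\Sigma_s$ lies over $\{T<s\}$ when $s<\tau$.

Fix $0<r<t<\tau$ and a closed ball $B\subset\{T<r\}$ centred at $x_0$. Let $r\le s<s'\le t$, with $C(s'-s)$ less than the radius of $B$. Each $\mu\in\mathcal U[s,s']$ steers exactly one point $z(\mu)$ to $x_0$, and $z(\mu)\in B$. In $Q_{s'}$ we have

$$e_s^{-1}(x_0)\times\{\mu_0\}\ \subset\ e_{s'}^{-1}(x_0)\ \subset\ e_s^{-1}(B)\times\mathcal U[s,s'].$$

By Lemma 2, the composite inclusion induces an isomorphism. So does the second inclusion, because the complement has the null fibres $e_s^{-1}(B)\setminus e_s^{-1}(z(\mu))$ over $\mathcal U[s,s']$. Hence so does the first.

After finitely many such steps we find that restriction from $e_t^{-1}(x_0)$ to its subset of controls equal to $\mu_0$ on $[r,t]$ is an isomorphism. As $r\downarrow0$ these subsets decrease to a point. By (III), $\Omega_t(x_0)$ is acyclic. All points of the connected set $\{T<t\}$ are stable values, so $\Omega_t(y)$ is acyclic whenever $T(y)<t$.

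Finally, let $T(y)=t<t'<\tau$. For $t\le r\le t'$, identify $\Omega_r(y)$ with the trajectories of $\Omega_{t'}(y)$ which rest at $x_0$ until time $t'-r$. As $r\downarrow t$, acyclic sets decrease to $\Omega_t(y)$, and (III) gives c). The theorem is proved.

For linear systems the sets $\Omega_t(y)$ are convex, which places the sufficiency known from the linear theory ⁽¹⁰⁾ within Theorem 3. For nonlinear systems the usual sufficient conditions require a synthesis with some differentiability ⁽¹¹, ¹²⁾, or second-order conditions along an extremal of prescribed structure (see ⁽¹³⁾ for recent results). Theorem 3 requires neither. It can also be read in the opposite direction: under its controllability hypothesis, *a single determinate extremal from $x_0$ that fails to be optimal forces the existence of a target with two different optimal trajectories.*

The word "critical" in a) cannot be omitted. Consider the system

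$$\dot x^1=u,\qquad \dot x^2=(x^1)^3,\qquad |u|\le1,\qquad x_0=0.$$

Among the $1$-Lipschitz functions $x^1$ with $x^1(0)=0$ and a given value $x^1(t)$, there are a least and a greatest. They alone give the extreme values of $x^2(t)$, and all intermediate values are attained. The extreme values depend continuously on $t$ and $x^1(t)$, and they have opposite signs when $x^1(t)=0$. Hence the system is small-time locally controllable and its optimal trajectories are unique.

The covector $\psi_0=(0,1)$ generates the optimal extremal with $u\equiv-1$. It also generates the extremal with $u\equiv0$, which is not optimal and therefore not critical. Thus criticality is strictly stronger than the maximum principle.

The method also locates the points at which optimality is lost.

**Theorem 4.** *Let the system be small-time locally controllable at $x_0$, and let $s=T(y)<\infty$. Suppose that the optimal trajectories to each target in a neighbourhood of $y$ form an acyclic set. Then there is $\eta>0$ such that, for every outer normal $\bar\psi$ at $(s,y)$, some extremal on $[s,s+\eta]$ starting at $(y,\bar\psi)$ satisfies $T(x(t))=t$. In particular, every optimal trajectory to $y$ has an optimal continuation.*

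Choose $\eta$ so that the hypothesis holds within distance $4C\eta$ of $y$. Put $s'=\max(0,s-\eta)$ and restart the system at time $s'$ with initial set $A_{s'}$. The later attainable sets are unchanged. Hence $(y,\bar\psi)$ is critical for the restarted problem, and Theorem 1 gives a critical extremal of that problem through it.

For $z\in A_r$, let $\mathcal C(r,z)$ consist of the trajectories which rest at $x_0$ until time $r-T(z)$ and then go optimally to $z$. The graph of this assignment is closed, since $T$ is continuous. By Lemma 4, the nonempty fibres of the restarted problem are acyclic for $s\le t\le s+\eta$ and for targets within $2C\eta$ of $y$. If $T(x(t))<t$, then a ball about $x(t)$ has property (4), contrary to criticality. This proves the theorem.

**Corollary.** *Let the system be small-time locally controllable at $x_0$. Let a determinate extremal on $[0,t]$, issuing from $x_0$, be optimal on $[0,s]$ and on no longer interval, where $0<s<t$. Suppose that its trajectory on $[0,s]$ admits only one $\psi(\cdot)$ satisfying (2), up to a positive factor. Then $x(s)$ lies in the closure of the set of targets having more than one optimal trajectory.*

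Suppose not, and take an outer normal $\bar\psi$ at $(s,x(s))$. By Theorem 1, it is the final covector of an extremal leading from $x_0$ to $x(s)$ in time $s$. By uniqueness, the trajectory of that extremal is the given one, so we may take $\bar\psi=\psi(s)$. Theorem 4 supplies an optimal continuation. By determinacy it coincides with the given extremal, which is a contradiction.

For Riemannian metrics this is Bishop's theorem ⁽¹⁴⁾. The sub-Riemannian case without abnormal minimizers is treated in ⁽¹⁵⁾. Meeting points of equally good trajectories are widely used to bound the time of optimality from above ⁽¹⁶⁾. The corollary shows that, for the extremals it covers, optimality can be lost only at such points or their limits.

There is a similar result for an integral cost and fixed time. Let $f^0(x,u)$ be a scalar function with the same regularity and growth as $f$. For $(t,y)\in\Phi$, let $V(t,y)$ be the least value of $\int_0^tf^0(x,\mu)\,dt$ over controls steering $x_0$ to $y$. A **normal extremal** is an extremal of system (1), supplemented by $\dot x^0=f^0$, whose covector has $x^0$-component $-1$.

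**Theorem 5.** *Suppose that $V$ is continuous on $\Phi\cap\{t\le\tau\}$ and that, for every point of this set, the minimizing trajectories form an acyclic set. Then for every $\psi_0\in X^*$ some normal extremal with initial value $(x_0,\psi_0)$ minimizes the cost on $[0,\tau]$ between its endpoints.*

We may assume $|f^0|\le C$. For the supplemented system take the initial set $[0,3C\tau+1]\times\{x_0\}$. The covector $(-1,\psi_0)$ is an outer normal at its point $(0,x_0)$, and so generates a critical extremal.

For a point $(z^0,z)$ at time $r$, let $\mathcal C$ consist of the minimizers to $z$, started with $x^0(0)=z^0-V(r,z)$. Along a minimizer the accumulated cost equals $V$, so this set is homeomorphic to the set of minimizing trajectories. The graph is closed because $V$ is continuous. Along any trajectory with $|x^0(\tau)|\le C\tau+1$, the number $z^0-V(r,z)$ lies in $[0,3C\tau+1]$. Lemma 4 therefore shows that the nonempty fibres near the end of our extremal are acyclic.

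Suppose that $x^0(\tau)>V(\tau,x(\tau))$. Near the endpoint the attainable set then coincides with $\mathbb R\times A_\tau$. By (II), the preimage of the body $\Lambda$ of a small lens at the final pair has the cohomology of $\Lambda\cap(\mathbb R\times A_\tau)$. That set is null, by (II) and (V) applied to the lines parallel to the $x^0$-axis. This contradicts criticality and proves the theorem.

Finally, although equations (2) contain $f_x$, the ends of critical extremals survive perturbations in which the derivatives are not controlled at all.

**Theorem 6.** *Let $f_k$ satisfy the conditions imposed on $f$, each with its own constants, and let $f_k\to f$ uniformly on compact subsets of $X\times U$. Let $(x,\psi)$ be a critical (for example, determinate) extremal of $f$ on $[0,t]$ issuing from $x_0$. Then there are critical extremals $(x_k,\psi_k)$ of the systems $f_k$, issuing from $x_0$, with $(x_k(t),\psi_k(t))\to(x(t),\psi(t))$.*

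Gronwall's inequality, with the Lipschitz constant of $f$ alone, shows that the endpoint maps of the $f_k$ converge to $e_t$ uniformly on $Q_t$. For any small $\varepsilon$, take an $\varepsilon$-lens at $(x(t),\psi(t))$ which $e_t$ carries on some $[0,\delta]$. By Lemma 3b), for all large $k$ the endpoint map of $f_k$ carries it on an interval containing $\delta/2$. Lemma 1 with $D=0$ and $\varphi_i=g_i+\delta/2$ gives a critical pair of that map within $\varepsilon$ of $(x(t),\psi(t))$ in each component. It remains to apply Theorem 1 to $f_k$.

Several ideas in this note come from microlocal sheaf theory. Lemmas 1 and 2 are elementary versions of results of ⁽⁴⁾. The inversion of a closed convex body by its reflected interior, which underlies Lemma 3d), is known from the calculus of constructible functions ⁽¹⁷⁾. Estimates like Lemma 3b), and the semicontinuity used in Theorem 6, have counterparts in ⁽⁵, ¹⁸, ¹⁹⁾. The possibility of propagation for a nonsmooth Hamiltonian was suggested by the rigidity theorem of ⁽⁵⁾, stated there for bounded complexes, together with an argument of Usher ⁽²⁰⁾. The proofs above do not depend on these works.

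**REFERENCES CITED**

1. V. G. Boltyanskii, *DAN*, **119**, No. 6 (1958).
2. J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, 1972.
3. G. E. Bredon, *Sheaf Theory*, 2nd ed., Springer, 1997, Chs. II–IV.
4. M. Kashiwara, P. Schapira, *Sheaves on Manifolds*, Springer, 1990.
5. S. Guillermou, C. Viterbo, *The singular support of sheaves is γ-coisotropic*, arXiv:2203.12977.
6. A. A. Agrachev, S. A. Vakhrameev, Morse theory and optimal control problems, in *Nonlinear Synthesis*, Birkhäuser, 1991.
7. F. Boarotto, A. Lerario, *Homotopy properties of endpoint maps and a theorem of Serre in subriemannian geometry*, arXiv:1502.07452.
8. A. A. Agrachev, F. Boarotto, A. Lerario, Homotopically invisible singular curves, *Calc. Var. PDE*, **56** (2017).
9. S. Guillermou, M. Kashiwara, P. Schapira, *Duke Math. J.*, **161**, 201 (2012).
10. L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, E. F. Mishchenko, *The Mathematical Theory of Optimal Processes*, Interscience, 1962.
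11. V. G. Boltyanskii, *SIAM J. Control*, **4**, 326 (1966).
12. B. Piccoli, H. J. Sussmann, *SIAM J. Control Optim.*, **39**, 359 (2000).
13. A. A. Agrachev, M. Motta, *Second order optimality conditions for piecewise regular extremals in Optimal Control*, arXiv:2607.10434.
14. R. L. Bishop, *Proc. Amer. Math. Soc.*, **65**, 133 (1977).
15. A. Agrachev, D. Barilari, U. Boscain, *A Comprehensive Introduction to Sub-Riemannian Geometry*, Cambridge University Press, 2019.
16. Yu. L. Sachkov, *Maxwell strata in Euler's elastic problem*, arXiv:0705.0614.
17. P. Schapira, *J. Pure Appl. Algebra*, **72**, 83 (1991).
18. N. Vichery, *Homological differential calculus*, arXiv:1310.4845.
19. T. Asano, Y. Ike, *Completeness of derived interleaving distances and sheaf quantization of non-smooth objects*, arXiv:2201.02598.
20. M. Usher, *Local rigidity, symplectic homeomorphisms, and coisotropic submanifolds*, arXiv:1912.13043.
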